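\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Xa}{X^{(1)}}
\newcommand{\Xb}{X^{(2)}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}

\begin{document}
\title{Generating the AND of Two Bits: The Exact Rate Region and the Limits of Finite-Letter Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gohari and Anantharam gave a single-letter outer bound on the rates needed by two nodes to generate dependent random variables when the number of rounds is unrestricted. In this paper we ask how far it can be improved within the class of finite-letter bounds. This class consists of all finite formulas in real variables that use arithmetic, exponentials, logarithms and quantifiers. It contains every region described by finitely many auxiliary random variables of bounded cardinality. We answer the question for the problem in which each node observes a bit and both must generate the AND of the two bits. We determine the rate region by computing the minimum of $\mu R_{12}+R_{21}$ for every $\mu>0$. For each source of full support, this minimum satisfies no algebraic differential equation in $\mu$, and any finite-letter bound, even one designed for that source, is tight for at most finitely many $\mu$. For each fixed $\mu\notin\{\frac12,1,2\}$, any bound given by one finite-letter formula in the source and the rates is loose for almost every source. For the three remaining values of $\mu$ we give a finite-letter outer bound that is tight for all sources.
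\end{abstract}

\section{Introduction}
In a coordination problem the nodes of a network communicate in order to produce outputs that have a prescribed joint distribution with their observations \cite{CPC}, \cite{Cuff}. Gohari and Anantharam \cite{GA} studied two nodes that talk back and forth at rates $R_{12}$ and $R_{21}$. They gave an outer bound for $r$ rounds that uses $r$ auxiliary random variables \cite[Theorem 2]{GA}. They also gave an outer bound that holds for all $r$ and uses a single auxiliary random variable of bounded cardinality \cite[Theorem 3]{GA}. Yassaee, Gohari and Aref \cite{YGA} sharpened the first bound to an exact characterization. The size of their description grows with $r$, so it does not tell us what the best possible form of the second bound is. Another bound that is independent of $r$, the tension bound, appears in \cite{PP}.

There are many ways to try to strengthen a bound of this kind. One can add auxiliary random variables, impose further information inequalities, use several copies of the source, or alternate unions and intersections over test channels. Roughly speaking, we call anything that results from finitely many such steps, with bounded alphabets, a \emph{finite-letter} bound. Our aim is to find out what this whole class can achieve.

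We do so for binary observations $\Xa,\Xb$ and the outputs $Y^{(1)}=Y^{(2)}=\Xa\wedge\Xb$. The sum rate of this problem is known. Ma and Ishwar \cite{MI1}, \cite{MI2} found it in closed form for independent sources. Braverman, Garg, Pankratov and Weinstein \cite{BGPW} found it for arbitrary sources, in the language of information complexity. Infinitely many rounds are needed, and yet the answer is a short expression in logarithms. This suggests that the whole region might have a single-letter description.

We show that the sum rate is an exception. The minimum of $\mu R_{12}+R_{21}$, where $\mu>0$, is a finite-letter function of the source exactly when $\mu\in\{\frac12,1,2\}$. In any other fixed direction, every finite-letter strengthening of \cite[Theorem 3]{GA} is loose for almost every source. If instead we fix one source of full support, for instance two independent fair bits, then every finite-letter bound is loose in all but finitely many directions. Both conclusions come from an explicit formula for the region.

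The question of what should count as a single-letter characterization was raised by K\"orner \cite{Korner}. Agarwal \cite{Agarwal} used uncomputability to rule out certain finite-letter formulas for channels with memory. That route is not available here, since our region is easy to evaluate numerically; see also \cite{BS} on the computability of information complexity. Li \cite{Li} showed that first-order formulas with auxiliary variables of \emph{unbounded} cardinality can express very general capacity regions. Our results do not apply to such formulas. Nor do they apply to the characterization in \cite{MI2}, which is an optimization over a space of functions. We use the model theory of the real exponential field, in the manner of Bianconi's proof that no restriction of the sine function to an interval is definable there \cite{Bianconi}. Definability has recently also been used to study the capacity of one-bit MIMO channels \cite{MIMO}.

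Section \ref{sec:def} describes the model and the class of finite-letter bounds. Section \ref{sec:results} states the rate region and the limits on finite-letter bounds, and Section \ref{sec:ach} shows that these limits are attained. The proofs are in Section \ref{sec:proofs}, with three lemmas deferred to the appendices.

\section{Definitions}\label{sec:def}
Logarithms are natural and rates are in nats. We use the model of \cite{GA}. Node $i$ observes $n$ i.i.d.\ copies of $X^{(i)}$ and may randomize privately. The nodes exchange $r$ alternating messages, of total rate at most $R_{12}$ from the first node to the second and at most $R_{21}$ in the other direction. Each node then produces $n$ output symbols. The pair $(R_{12},R_{21})$ is admissible with $r$ rounds if the observations and outputs can be brought within vanishing total variation distance of $n$ i.i.d.\ copies of $(\Xa,\Xb,Y^{(1)},Y^{(2)})$.

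In this paper $Y^{(1)}=Y^{(2)}=Y$ is a function of $(\Xa,\Xb)$. We write $q$ for the distribution of $(\Xa,\Xb)$ and call it the source. Let $\mathcal R(q)$ be the closure of the set of pairs that are admissible for some $r$.

Call a tuple $\FF=(F_1,\dots,F_r)$ of finite-valued random variables a \emph{protocol} if
\begin{gather*}
F_i-F_{1:i-1}\Xa-\Xb\ \text{ for odd } i,\qquad F_i-F_{1:i-1}\Xb-\Xa\ \text{ for even } i,\\
H(Y|\FF\Xa)=H(Y|\FF\Xb)=0.
\end{gather*}
By \cite[Corollary 1]{YGA}, which recovers a theorem of \cite{MI1}, $\mathcal R(q)$ is the closure of the set of pairs such that
\begin{equation}\label{eq:known}
R_{12}\ge I(\Xa;\FF|\Xb),\qquad R_{21}\ge I(\Xb;\FF|\Xa)
\end{equation}
for some protocol $\FF$ with any number of rounds. This set is closed, convex and upward closed in the nonnegative quadrant. It is therefore determined by the function
$$V_q(\mu)=\inf\{\mu R_{12}+R_{21}:(R_{12},R_{21})\in\mathcal R(q)\},\qquad \mu>0.$$
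We call $\mu$ a \emph{direction}. For any $\mathcal B\subset\RR^2$, let $V_{\mathcal B}(\mu)$ be the infimum of $\mu R_{12}+R_{21}$ over $\mathcal B$. We say that $\mathcal B$ is \emph{tight for $q$ in the direction $\mu$} if $V_{\mathcal B}(\mu)=V_q(\mu)$.

A subset of $\RR^k$ is \emph{finite-letter} if it is first-order definable, with real constants, in the structure $\RR_{\exp}=(\RR,+,\cdot,<,\exp)$. That is, it is described by a finite formula made of equations and inequalities in real variables, the operations $+,\cdot,\exp$, logical connectives, and quantifiers over real variables. A function is finite-letter if its graph is. A family $q\mapsto\mathcal B(q)$ is finite-letter if the set of all $(q,R_{12},R_{21})$ with $(R_{12},R_{21})\in\mathcal B(q)$ is.

This class is deliberately wide. A distribution on a fixed finite alphabet is a finite list of real variables. Markov chains are polynomial equations in these variables, and Shannon and R\'enyi entropies are finite-letter functions of them. Unions and intersections over test channels are quantifiers. Closures, infima and, by Carath\'eodory's theorem, convex hulls can also be written with quantifiers. The class therefore contains the three outer bounds of \cite{GA}, the region of \cite{YGA} for each fixed $r$, the bound of \cite{PP}, and the version of each of these for any fixed number of copies of the source.

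Unless we say otherwise, $\Xa$ and $\Xb$ are bits and $Y=\Xa\wedge\Xb$. We write $q_{ij}=P(\Xa=i,\Xb=j)$ and
$$\ell(s)=\ln(1+1/s),\qquad \eta(s)=\int_0^s\ell(t)\,dt=s\ell(s)+\ln(1+s).$$
When $q$ has full support we put
$$\sigma=\frac{q_{00}}{q_{10}},\qquad \tau=\frac{q_{00}}{q_{01}},\qquad c=\frac{q_{01}q_{10}}{q_{00}},\qquad \alpha=\ell(\sigma),\qquad\beta=\ell(\tau).$$
Finally, for $\alpha,\mu>0$ let
\begin{equation}\label{eq:G}
G(\alpha,\mu)=\int_\alpha^\infty\frac{du}{(e^u-1)(e^{\mu u}-1)}=\sum_{m,n\ge1}\frac{e^{-\alpha(m+n\mu)}}{m+n\mu}.
\end{equation}
This function is real analytic on $(0,\infty)^2$.

\section{Statement of the Results}\label{sec:results}
\subsection{The rate region}
\begin{theorem}\label{thm:region}
Let $q$ have full support. Then for every $\mu>0$,
\begin{equation}\label{eq:V1}
V_q(\mu)=\mu H(Y|\Xb)+H(Y|\Xa)+c\int_0^\sigma\!\!\int_0^\tau\min\{\mu\ell(s),\ell(t)\}\,dt\,ds.
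\end{equation}
If $\mu\alpha\ge\beta$, this can be written as
\begin{equation}\label{eq:V2}
V_q(\mu)=\mu H(Y|\Xb)+H(\Xb|\Xa)+q_{01}\ln(1-e^{-\alpha\mu})+c\,\mu\,G(\alpha,\mu).
\end{equation}
\end{theorem}

The case $\mu\alpha\le\beta$ is obtained by exchanging the nodes. If $\tilde q_{ij}=q_{ji}$, then $\alpha$ and $\beta$ change places and
\begin{equation}\label{eq:sym}
V_q(\mu)=\mu V_{\tilde q}(1/\mu).
\end{equation}
Sources without full support are covered by Observation \ref{obs} below.

\emph{Discussion:} The first two terms of (\ref{eq:V1}) are the cut-set bound. For $\mu=1$ the value is the one found in \cite{MI2} and \cite{BGPW}, and our proof extends their methods. The protocol, and the idea of writing its rate as a double integral, are due to Ma and Ishwar \cite{MI1}. So is the use of a separately concave function for the converse, including for weighted sums \cite{MI2}. A reduction from dependent to independent sources similar to ours appears in \cite{DFHL}. The main contribution of this paper lies in the next two theorems.

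\subsection{Converse results for finite-letter bounds}
An analytic function $f$ on an interval is \emph{differentially algebraic} if $P(z,f(z),f'(z),\dots,f^{(d)}(z))\equiv0$ for some $d$ and some nonzero polynomial $P$.

$\bullet$ \emph{The case of a fixed source:}
\begin{theorem}\label{thm:source}
Let $q$ have full support.
\begin{enumerate}
\item The function $V_q$ is analytic on $(0,\beta/\alpha)$ and on $(\beta/\alpha,\infty)$. It is not differentially algebraic on any open subinterval of either.
\item Every finite-letter set $\mathcal B\subset\RR^2$ is tight for $q$ in at most finitely many directions.
\end{enumerate}
\end{theorem}

Here $\mathcal B$ may be an outer bound, an inner bound or neither. Its formula, its constants and its cardinality bounds may all depend on $q$. In particular, $\mathcal R(q)$ is not a finite-letter set.

$\bullet$ \emph{The case of a fixed direction:}
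\begin{theorem}\label{thm:direction}
Let $\mu>0$ with $\mu\notin\{\frac12,1,2\}$, and let $q\mapsto\mathcal B(q)$ be a finite-letter family. Then the sources $q$ for which $\mathcal B(q)$ is tight in the direction $\mu$ form a set of Lebesgue measure zero in the simplex of distributions on $\{0,1\}^2$.
\end{theorem}

\emph{Discussion:} As a function of $u\in\CC$, the integrand in (\ref{eq:G}) has poles at $2\pi i$ and $2\pi i/\mu$. We show that it can have a finite-letter antiderivative only if all its residues are real. This forces both $2\mu$ and $2/\mu$ to be integers.

\section{Achievability results}\label{sec:ach}
Part 2 of Theorem \ref{thm:source} is best possible, because any finite set of directions is matched by an intersection of finitely many half-planes. The next theorem shows that the three exceptions in Theorem \ref{thm:direction} are needed.

\begin{theorem}\label{thm:three}
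For $\mu\in\{\frac12,1,2\}$, the function $q\mapsto V_q(\mu)$ is finite-letter on the whole simplex. For sources of full support it is given by (\ref{eq:V2}), (\ref{eq:sym}) and the following identities, in which $s=1/(e^\alpha-1)$:
$$G(\alpha,1)=s-\ln(1+s),\qquad G(\alpha,2)=\frac s2-\ln(1+s)+\frac14\ln(1+2s),\qquad G(\alpha,\tfrac12)=2G(\tfrac\alpha2,2).$$
Hence the inequalities $\mu R_{12}+R_{21}\ge V_q(\mu)$, $\mu\in\{\frac12,1,2\}$, form a finite-letter outer bound that is tight in these three directions for every source.
\end{theorem}

\begin{remark}
For two independent fair bits we recover the value $V_q(1)=\ln2+\frac14$ of \cite{MI2}, which is about $1.361$ bits. We also get $V_q(2)=\ln2+\frac38\ln3+\frac14$, which is about $1.955$ bits. For every $\mu\ge1$,
$$V_q(\mu)=\Big(1+\frac\mu2\Big)\ln2+\frac14\ln(1-2^{-\mu})+\frac\mu4\sum_{m,n\ge1}\frac{2^{-m-n\mu}}{m+n\mu}.$$
\end{remark}

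\begin{observation}\label{obs}
On arbitrary finite alphabets, suppose that $Y=g(\Xa)\oplus h(\Xb)$ almost surely, with $g$ and $h$ Boolean. Then $\mathcal R(q)$ is the cut-set region $R_{12}\ge H(Y|\Xb)$, $R_{21}\ge H(Y|\Xa)$. Indeed, every protocol satisfies $I(\Xa;\FF|\Xb)\ge I(Y;\FF|\Xb)=H(Y|\Xb)$ and the symmetric inequality, and $\FF=(g(\Xa),h(\Xb))$ gives equality in both. This covers the AND whenever some $q_{ij}$ is zero, since changing one value of the AND gives a function of the form $g\oplus h$.
\end{observation}

\begin{corollary}\label{cor}
Let $f$ be a Boolean function on a product of two finite alphabets, and let $Y=f(\Xa,\Xb)$. If $f$ has the form $g\oplus h$, the cut-set bound is the rate region for every source. Otherwise there is a source, supported on four points, for which every finite-letter set is tight in at most finitely many directions.
\end{corollary}

The same division of Boolean functions governs private computation \cite{CK}.

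\section{Proofs}\label{sec:proofs}
\begin{IEEEproof}[Proof of Theorem \ref{thm:region}]
By (\ref{eq:known}),
\begin{equation}\label{eq:saving}
V_q(\mu)=\mu H(\Xa|\Xb)+H(\Xb|\Xa)-\sup_{\FF}S(\FF),
\end{equation}
where $S(\FF)=\mu H(\Xa|\Xb\FF)+H(\Xb|\Xa\FF)$ and the supremum is over protocols. We show that the supremum equals $c\,W(\sigma,\tau)$, where
$$W(s,t)=\int_0^s\!\!\int_0^t\max\{\mu\ell(s'),\ell(t')\}\,dt'\,ds'.$$

\emph{States.} By the Markov chains, the probability of a partial transcript $f_{1:i}$ given $(x^{(1)},x^{(2)})$ factors as $A(x^{(1)})B(x^{(2)})$. Here $A$ is the product of the transition probabilities of the odd rounds and $B$ that of the even rounds. Define the state of the partial transcript by
$$a=(a_0,a_1)=(\sigma A(0),A(1)),\qquad b=(b_0,b_1)=(\tau B(0),B(1)).$$
The empty transcript has $a=(\sigma,1)$ and $b=(\tau,1)$. A message of the first node splits $a$ into a sum of nonnegative vectors and leaves $b$ unchanged. A message of the second node does the reverse.

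Consider a complete transcript with $a_1b_1>0$. Since $q$ has full support, $a_0>0$ would contradict $H(Y|\FF\Xb)=0$, and $b_0>0$ would contradict $H(Y|\FF\Xa)=0$. So every complete transcript satisfies
\begin{equation}\label{eq:final}
a_1=0,\qquad\text{or}\qquad b_1=0,\qquad\text{or}\qquad a_0=b_0=0.
\end{equation}
Conversely, each of these conditions determines $Y$. Let
$$\widehat H(x,y)=(x+y)\ln(x+y)-x\ln x-y\ln y=\int_0^x\ln(1+y/t)\,dt,$$
which is homogeneous of degree one. A transcript with $a_1=0$ contributes
$$\widehat H\big(q_{00}A(0)B(0),\,q_{01}A(0)B(1)\big)=c\,a_0\widehat H(b_0,b_1)$$
to $S(\FF)$. Likewise a transcript with $b_1=0$ contributes $c\,\mu\,b_0\widehat H(a_0,a_1)$, and one with $a_0=b_0=0$ contributes zero. In all three cases the contribution equals $c\,\Phi(a,b)$, where
$$\Phi(a,b)=\int_0^{a_0}\!\!\int_0^{b_0}\max\{\mu\ln(1+a_1/s),\,\ln(1+b_1/t)\}\,dt\,ds.$$

\emph{Upper bound on $S(\FF)$.} The function $\ell$ is decreasing, so $W$ is concave in each variable separately. For $a_1,b_1>0$ we have $\Phi(a,b)=a_1b_1W(a_0/a_1,b_0/b_1)$. Thus $\Phi$ is concave and homogeneous of degree one in $a$ for fixed $b$, and in $b$ for fixed $a$. By dominated convergence $\Phi$ is continuous on $[0,\infty)^4$, so these properties also hold on the boundary.

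It follows that $\Phi$ is superadditive in each argument. The sum of $\Phi$ over all partial transcripts of length $i$ is therefore nonincreasing in $i$. Comparing $i=0$ with $i=r$ gives $S(\FF)\le c\,W(\sigma,\tau)$.

\emph{A matching protocol.} Fix a positive integer $L$ and put $\delta=\sigma/L$ and $\delta'=\tau/L$. Suppose that the current state is $a=(s,1)$, $b=(t,1)$ with $s,t>0$.
\begin{itemize}
\item If $\ell(t)\ge\mu\ell(s)$, the first node splits $a=(s-\delta,1)+(\delta,0)$. That is, it says ``stop'' with probability $\delta/s$ if $\Xa=0$, and never if $\Xa=1$.
\item Otherwise the second node splits $b=(t-\delta',1)+(\delta',0)$ in the same way.
\end{itemize}
The protocol ends at the first ``stop''. If $s$ or $t$ reaches zero, the other node reveals its bit. Empty messages are inserted where needed to make the rounds alternate. All final states satisfy (\ref{eq:final}), so this is a protocol.

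A step of the first kind contributes $c$ times the integral of $\ell(t')$ over the strip $[s-\delta,s]\times[0,t]$. A step of the second kind contributes $c$ times the integral of $\mu\ell(s')$ over $[0,s]\times[t-\delta',t]$. These strips tile $[0,\sigma]\times[0,\tau]$.

On a strip of the first kind we have $\ell(t')\ge\ell(t)\ge\mu\ell(s)\ge\mu\ell(s'+\delta)$. Hence
$$\max\{\mu\ell(s'),\ell(t')\}-\ell(t')\le\mu\big(\ell(s')-\ell(s'+\delta)\big).$$
The right side is nonnegative, and its integral over the whole rectangle is at most $\mu\tau\eta(\delta)$. Strips of the second kind are treated in the same way. We obtain
$$S(\FF)\ge c\,\big(W(\sigma,\tau)-\mu\tau\eta(\delta)-\sigma\eta(\delta')\big),$$
which tends to $c\,W(\sigma,\tau)$ as $L\to\infty$.

\emph{The two formulas.} Conditioning on the value of the known bit gives
\begin{equation}\label{eq:split}
H(\Xa|\Xb)=H(Y|\Xb)+c\,\tau\eta(\sigma),\qquad H(\Xb|\Xa)=H(Y|\Xa)+c\,\sigma\eta(\tau).
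\end{equation}
Substituting in (\ref{eq:saving}) and using $x+y-\max\{x,y\}=\min\{x,y\}$ proves (\ref{eq:V1}).

For $u>0$, the set where $\min\{\mu\ell(s),\ell(t)\}>\mu u$ is a rectangle. The double integral in (\ref{eq:V1}) therefore equals
$$\mu\int_0^\infty\min\Big\{\sigma,\frac1{e^u-1}\Big\}\min\Big\{\tau,\frac1{e^{\mu u}-1}\Big\}\,du.$$
When $\mu\alpha\ge\beta$, we split the range at $u=\beta/\mu$ and $u=\alpha$. This gives
$$\sigma\tau\beta+\sigma\ln\frac{1-e^{-\alpha\mu}}{1-e^{-\beta}}+\mu G(\alpha,\mu)=\sigma\eta(\tau)+\sigma\ln(1-e^{-\alpha\mu})+\mu G(\alpha,\mu).$$
Now (\ref{eq:V2}) follows from (\ref{eq:split}) and $c\,\sigma=q_{01}$.
\end{IEEEproof}

\medskip
The next two proofs use the following published facts. The structure $\RR_{\rm an,exp}$ is obtained from $\RR_{\exp}$ by adding the restriction to a compact box of every function that is real analytic near that box. Every finite-letter set is definable in it.
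\begin{itemize}
\item[(F1)] Every finite-letter set is a coordinate projection of a set of the form $\{w\in\RR^N:P(w,e^w)=0\}$. Here $P$ is a real polynomial and $e^w=(e^{w_1},\dots,e^{w_N})$ \cite{Wilkie}.
\item[(F2)] Every subset of $\RR$ definable in $\RR_{\rm an,exp}$ is a finite union of points and intervals. Every set definable in this structure is Borel. Every definable function on an interval is analytic outside a finite set, and has limits in $[-\infty,\infty]$ at the ends of the interval. Every coordinate projection of a definable set has a definable section \cite{DM}, \cite{Dries}.
\item[(F3)] If a function on a half-line is definable in $\RR_{\rm an,exp}$ and has an asymptotic expansion $\sum_{k\ge0}c_kx^{-k}$ as $x\to\infty$, then $\sum_kc_kz^k$ has positive radius of convergence \cite[Section 5]{DMM}.
\end{itemize}
We will twice use the following consequence of (F2). Suppose that $f$ is analytic on $(0,\infty)$ and is not finite-letter on any open interval. Then
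\begin{equation}\label{eq:contact}
\text{a finite-letter function agrees with $f$ at only finitely many points of any compact interval in $(0,\infty)$.}
\end{equation}
Indeed, the set of such points is definable in $\RR_{\rm an,exp}$ and contains no interval.

We also need three lemmas, which are proved in Appendices \ref{app:A}, \ref{app:B} and \ref{app:C}.

\begin{lemma}\label{lem:implicit}
Let $f$ be an analytic finite-letter function on an open interval. On some open subinterval there are analytic functions $w_1(z)=z$, $w_2(z)=f(z)$, $w_3(z),\dots,w_N(z)$ and real polynomials $P_2,\dots,P_N$ such that, along $w(z)$,
$$P_i(w,e^w)=0\quad(2\le i\le N),\qquad\det\Big(\frac{\partial}{\partial w_j}\big[P_i(w,e^w)\big]\Big)_{2\le i,j\le N}\ne0.$$
The field $\RR(w,e^w)$ generated by these functions and their exponentials is closed under $d/dz$, and $f$ is differentially algebraic.
\end{lemma}

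\begin{lemma}\label{lem:hyper}
For each $\alpha>0$, the function $\mu\mapsto G(\alpha,\mu)$ is not differentially algebraic on any open subinterval of $(0,\infty)$.
\end{lemma}

\begin{lemma}\label{lem:residue}
Let $\mu>0$, and regard $\varphi\in\RR(z,e^z,e^{\mu z})$ as a meromorphic function on $\CC$. If $\varphi$ has a finite-letter antiderivative on some open real interval free of poles, then all its residues are real.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{thm:source}]
Differentially algebraic functions are closed under field operations and under the substitution $\mu\mapsto1/\mu$. Finite-letter sets are closed under exchange of coordinates. By (\ref{eq:sym}) it therefore suffices to consider $\mu\ge\beta/\alpha$.

The first three terms of (\ref{eq:V2}) are analytic and differentially algebraic in $\mu$. Part 1 thus follows from Lemma \ref{lem:hyper}.

For part 2, define
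\begin{equation}\label{eq:g}
g=\frac{V_{\mathcal B}(\mu)-\mu H(Y|\Xb)-H(\Xb|\Xa)-q_{01}\ln(1-e^{-\alpha\mu})}{c\,\mu}
\end{equation}
wherever $V_{\mathcal B}(\mu)$ is finite. This is a finite-letter function of $\mu$. The tight directions under consideration form the set
$$\mathcal T=\{\mu\ge\beta/\alpha:g(\mu)=G(\alpha,\mu)\}.$$
By Lemmas \ref{lem:implicit} and \ref{lem:hyper}, $G(\alpha,\cdot)$ is not finite-letter on any open interval. By (\ref{eq:contact}), every bounded part of $\mathcal T$ is finite. It remains to show that $\mathcal T$ is bounded.

Suppose that it is not. Then $g$ is defined on a half-line, by (F2). Put $M_k=\sum_{m\ge1}m^ke^{-\alpha m}$. The series in (\ref{eq:G}) gives, for every $d\ge1$ and as $\mu\to\infty$,
$$e^{\alpha\mu}G(\alpha,\mu)=\sum_{m\ge1}\frac{e^{-\alpha m}}{m+\mu}+O(e^{-\alpha\mu})=\sum_{k=0}^{d-1}\frac{(-1)^kM_k}{\mu^{k+1}}+O(\mu^{-d-1}).$$
The second step uses $\big|\frac1{m+\mu}-\sum_{k<d}(-m)^k\mu^{-k-1}\big|\le m^d\mu^{-d-1}$. Consequently the finite-letter function
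$$\mu^d\Big(e^{\alpha\mu}g(\mu)-\sum_{k=0}^{d-1}\frac{(-1)^kM_k}{\mu^{k+1}}\Big)$$
tends to zero along $\mathcal T$. By (F2) it has a limit at infinity, so this limit is zero.

Thus $e^{\alpha\mu}g(\mu)$ has the asymptotic expansion $\sum_k(-1)^kM_k\mu^{-k-1}$. Keeping only the term $m=k$ shows that $M_k\ge(ke^{-\alpha})^k$ for $k\ge1$. The radius of convergence is therefore zero, which contradicts (F3).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:direction}]
Let $\varphi(z)=1/((e^z-1)(e^{\mu z}-1))$. If $2\mu\notin\ZZ$, then $z=2\pi i$ is a simple pole of $\varphi$, and its residue $1/(e^{2\pi i\mu}-1)$ is not real. If $2/\mu\notin\ZZ$, then $z=2\pi i/\mu$ is a simple pole, and its residue $1/(\mu(e^{2\pi i/\mu}-1))$ is not real.

The product of $2\mu$ and $2/\mu$ is $4$, so both are integers only if $\mu\in\{\frac12,1,2\}$. Hence $\varphi$ has a residue that is not real. Since $-G(\cdot,\mu)$ is an antiderivative of $\varphi$, Lemma \ref{lem:residue} shows that $G(\cdot,\mu)$ is not finite-letter on any open interval.

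Parametrize the sources of full support by $(\alpha,\beta,q_{11})\in(0,\infty)^2\times(0,1)$, through
$$q_{00}=\frac{1-q_{11}}{e^\alpha+e^\beta-1},\qquad q_{10}=(e^\alpha-1)q_{00},\qquad q_{01}=(e^\beta-1)q_{00}.$$
This is a finite-letter diffeomorphism. Fix $\beta$ and $q_{11}$, and take $\mathcal B=\mathcal B(q)$ in (\ref{eq:g}). Then $g$ is a finite-letter function of $\alpha$. For $\alpha\ge\beta/\mu$, tightness means that $g(\alpha)=G(\alpha,\mu)$. By (\ref{eq:contact}) this holds for at most countably many $\alpha$.

The set of tight sources of full support is Borel, by (F2) and the continuity of (\ref{eq:V1}) in $q$. By Fubini's theorem, its part with $\mu\alpha\ge\beta$ has measure zero. The part with $\mu\alpha\le\beta$ is handled through (\ref{eq:sym}), since $1/\mu\notin\{\frac12,1,2\}$. The sources without full support also have measure zero.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:three}]
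Substitute $x=1/(e^u-1)$ in (\ref{eq:G}). Then $du=-dx/(x(1+x))$ and $1/(e^{2u}-1)=x^2/(1+2x)$, so
$$G(\alpha,1)=\int_0^s\frac{x\,dx}{1+x},\qquad G(\alpha,2)=\int_0^s\Big(\frac12-\frac1{1+x}+\frac1{2(1+2x)}\Big)dx.$$
This gives the first two identities. The substitution $u=2u'$ gives the third.

The set $\{\frac12,1,2\}$ is closed under $\mu\mapsto1/\mu$, and the condition $\mu\alpha\ge\beta$ is finite-letter. So (\ref{eq:V2}) and (\ref{eq:sym}) express $V_q(\mu)$ as a finite-letter function on the sources of full support. On the remaining sources $V_q(\mu)=\mu H(Y|\Xb)+H(Y|\Xa)$, by Observation \ref{obs}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor}]
Suppose that every $2\times2$ submatrix of the table of $f$ has an even number of ones. Then $f(x,y)=f(x,y_0)\oplus f(x_0,y)\oplus f(x_0,y_0)$ for any fixed $(x_0,y_0)$, so $f$ has the form $g\oplus h$. Observation \ref{obs} applies to all functions of this form.

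Any other $f$ has a $2\times2$ submatrix with an odd number of ones. After relabeling the inputs, and complementing the output if necessary, this submatrix is the AND. Apply Theorem \ref{thm:source} to any source whose support consists of its four entries.
\end{IEEEproof}

\appendices
\section{}\label{app:A}
Here we prove Lemma \ref{lem:implicit}. It is a form of Wilkie's desingularization theorem \cite{Wilkie}, \cite{JW}, and we include an argument for completeness.

By (F1), the graph of $f$ is the projection of a set $Z=\{w\in\RR^N:Q_0(w)=0\}$ onto the first two coordinates. Here $Q_0$ lies in the ring $\mathcal A$ of real polynomials in $w$ and $e^w$, which is closed under partial differentiation. By (F2) there is an analytic arc $\gamma:J\to Z$, on an open subinterval $J$, with $\gamma_1(z)=z$. Let $\mathcal I\subset\mathcal A$ be the ideal of functions that vanish on this arc. Note that $Q_0\in\mathcal I$.

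Choose $Q_1,\dots,Q_\rho\in\mathcal I$ and a set $S\subset\{2,\dots,N\}$ of size $\rho$ such that
$$\Delta=\det(\partial Q_i/\partial w_j)_{1\le i\le\rho,\ j\in S}$$
is nonzero at some point $\gamma(z_0)$. Take $\rho$ as large as possible, with $\Delta=1$ if $\rho=0$. Put $S'=\{2,\dots,N\}\setminus S$. Near $\gamma(z_0)$, the equations $Q_1=\dots=Q_\rho=0$ define an analytic manifold $\mathcal M$ that contains the arc. It has coordinates $w_1$ and $(w_j)_{j\in S'}$. We restrict these coordinates to a box on which $\Delta\ne0$, with the range of $w_1$ so short that the arc stays in the box.

For $j\in S'$ and $Q\in\mathcal A$, let $D_jQ$ be the Jacobian determinant of $(Q_1,\dots,Q_\rho,Q)$ with respect to $((w_l)_{l\in S},w_j)$. Then $D_j$ is a vector field with coefficients in $\mathcal A$. It annihilates $Q_1,\dots,Q_\rho$, and on $\mathcal M$ it equals $\Delta$ times the coordinate vector field of $w_j$. By the maximality of $\rho$ we have $D_j\mathcal I\subset\mathcal I$.

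Every iterated partial derivative of $Q_0|_{\mathcal M}$ in the coordinates $(w_j)_{j\in S'}$ is a linear combination, with analytic coefficients, of functions $D_{j_1}\cdots D_{j_k}Q_0\in\mathcal I$. So all these derivatives vanish along the arc. On each slice $w_1=z$ of the box, $Q_0$ is then an analytic function whose Taylor series at one point is zero. Hence $Q_0=0$ on $\mathcal M$. This means that $\mathcal M\subset Z$, and so $w_2=f(w_1)$ on $\mathcal M$.

Now add the equations $w_j=\gamma_j(z_0)$ for $j\in S'$. Together with $Q_1=\dots=Q_\rho=0$ they form $N-1$ equations whose Jacobian with respect to $(w_2,\dots,w_N)$ is $\pm\Delta\ne0$. They define an analytic arc $w(z)$ in $\mathcal M$ with $w_1=z$ and $w_2=f(z)$, as required.

Differentiating the equations and using Cramer's rule shows that each $w_j'$ lies in $\RR(w,e^w)$. This field is therefore closed under differentiation. It has finite transcendence degree over $\RR(z)$ and contains all derivatives of $f$. Hence $f$ is differentially algebraic on the subinterval, and by analyticity on the whole interval.

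\section{}\label{app:B}
Here we prove Lemma \ref{lem:hyper}. The idea is that $G$ has infinitely many logarithmic branch points in $\mu$, with linearly independent jumps.

Fix $\alpha$, and write $G(\mu)$ for $G(\alpha,\mu)$ and $\varphi(u,\mu)$ for the integrand in (\ref{eq:G}). The function $G$ is holomorphic for $\operatorname{Re}\mu>0$. Suppose that
\begin{equation}\label{eq:ade}
P(\mu,G,G',\dots,G^{(d)})=0
\end{equation}
on a real interval, and hence on this half-plane. We show that $P=0$. For $1\le k\le d+1$ put
$$\mu_k=\frac{2\pi ik}{\alpha},\qquad u_k(\mu)=\frac{2\pi ik}{\mu},\qquad g_k(\mu)=\frac1{\mu\,(e^{2\pi ik/\mu}-1)}.$$
Let $I$ be the segment of the imaginary axis from $\mu_1$ to $\mu_{d+1}$. On $I$ each $u_k$ is real and positive. So each $g_k$ is holomorphic near $I$, and there it is the residue of $\varphi(\cdot,\mu)$ at $u_k(\mu)$.

\emph{Moving the contour.} Let $\Gamma$ be the ray $\{\alpha+xe^{-i\pi/4}:x\ge0\}$, and suppose that $0<\arg\mu<\pi/2$. The poles of $\varphi(\cdot,\mu)$ lie in $2\pi i\ZZ\cup(2\pi i/\mu)\ZZ$. Each of them has $\operatorname{Re}u\le0$ or $\operatorname{Im}u>0$. So there is no pole in the closed sector between $[\alpha,\infty)$ and $\Gamma$. In this sector $\arg u\in[-\pi/4,0]$ and $\arg(\mu u)\in[-\pi/4,\arg\mu]$, so $\varphi$ decays exponentially. Hence
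$$G(\mu)=\int_\Gamma\varphi(u,\mu)\,du.$$

Split $\Gamma$ at $\alpha'=\alpha+e^{-i\pi/4}$ into a segment $\Gamma_0$ and a ray $\Gamma_1$. On $\Gamma_1$ we have $\arg u\in[-\pi/4,-\theta]$ for some $\theta>0$. For $\mu$ near $I$, both $u$ and $\mu u$ then stay in a closed sector of the right half-plane, away from zero. So the integral over $\Gamma_1$ is holomorphic in $\mu$ near $I$.

\emph{The branch points.} On $\Gamma_0\times I$ we have $e^u\ne1$. The equation $e^{\mu u}=1$ forces $u$ to be real, so it holds only at the points $(\alpha,\mu_k)$. Near such a point, $(u-u_k(\mu))\varphi(u,\mu)$ is holomorphic in both variables and equals $g_k(\mu)$ when $u=u_k(\mu)$. Therefore
$$\varphi(u,\mu)-\sum_{k=1}^{d+1}\frac{g_k(\mu)}{u-u_k(\mu)}$$
extends holomorphically to a neighborhood of $\Gamma_0\times I$. Its integral over $\Gamma_0$ is holomorphic near $I$.

For $0<\arg\mu<\pi/2$, the integral $\int_{\Gamma_0}du/(u-u_k(\mu))$ is a holomorphic logarithm of
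$$\frac{\alpha'-u_k(\mu)}{\alpha-u_k(\mu)}=\frac{\alpha'\mu-2\pi ik}{\alpha\,(\mu-\mu_k)}.$$
The numerator on the right has no zero on $I$. Let $\Omega$ be a sufficiently small open rectangle around $I$, and let $\Omega^+=\Omega\cap\{\operatorname{Re}\mu>0\}$. We conclude that
\begin{equation}\label{eq:logs}
G(\mu)=\Psi(\mu)-\sum_{k=1}^{d+1}g_k(\mu)\log(\mu-\mu_k),\qquad\mu\in\Omega^+,
\end{equation}
with principal logarithms, where $\Psi$ and the $g_k$ are holomorphic on $\Omega$.

\emph{Conclusion.} Continue (\ref{eq:logs}) along loops in $\Omega\setminus\{\mu_1,\dots,\mu_{d+1}\}$. Equation (\ref{eq:ade}) is preserved by analytic continuation. So for every $\nu\in\ZZ^{d+1}$ the function
$$G_\nu=G+2\pi i\sum_{k=1}^{d+1}\nu_kg_k$$
satisfies (\ref{eq:ade}) on $\Omega^+$. For fixed $\mu$, the left side of (\ref{eq:ade}) evaluated at $G_\nu$ is a polynomial in $\nu$. It vanishes on $\ZZ^{d+1}$, and hence on $\CC^{d+1}$.

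The functions $g_1,\dots,g_{d+1}$ are linearly independent over $\CC$. To see this, put $\zeta=e^{2\pi i/\mu}$, so that $\mu g_k=1/(\zeta^k-1)$. In a nontrivial linear combination, the term with the largest $k$ has a pole at a primitive $k$-th root of unity, and no other term does.

Their Wronskian is therefore nonzero on a nonempty open subset of $\Omega^+$. For $\mu$ in this subset, the affine map $\nu\mapsto(G_\nu(\mu),\dots,G_\nu^{(d)}(\mu))$ is onto $\CC^{d+1}$. Thus $P(\mu,\cdot)$ vanishes identically for an open set of $\mu$, and $P=0$.

\section{}\label{app:C}
Here we prove Lemma \ref{lem:residue}. The argument follows Risch's theorem that implicitly elementary integrals are elementary \cite{Risch} and the method of \cite{Bianconi}. We keep track of the fact that all constants are real.

For fields $k\subset K$ of characteristic zero, let $\Omega_{K/k}$ be the $K$-vector space of K\"ahler differentials, in which $dx=0$ for $x\in k$. We use two facts from Rosenlicht \cite{Rosenlicht}, which go back to Ax \cite{Ax}.
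\begin{itemize}
\item[(R1)] A derivation $x\mapsto x'$ of $K$ that maps $k$ into $k$ induces an additive map $\mathcal L$ on $\Omega_{K/k}$ with $\mathcal L(dx)=d(x')$ and $\mathcal L(x\omega)=x'\omega+x\mathcal L\omega$.
\item[(R2)] Let $\gamma_1,\dots,\gamma_L\in k$ be linearly independent over $\mathbb Q$. Let $v\in K$, and let $U_1,\dots,U_L$ be nonzero elements of $K$. If $dv+\sum_l\gamma_l\,dU_l/U_l=0$ in $\Omega_{K/k}$, then $v$ and all the $U_l$ are algebraic over $k$.
\end{itemize}

Let $f$ be the finite-letter antiderivative of $\varphi$, and take $w_1,\dots,w_N$ and $P_2,\dots,P_N$ from Lemma \ref{lem:implicit}. Put $E_j=e^{w_j}$ and
$$k=\RR(z,e^z,e^{\mu z}),\qquad K=k(w_2,\dots,w_N,E_2,\dots,E_N).$$
These are fields of quotients of real analytic functions on an interval. Both are closed under $d/dz$, and in both the elements with zero derivative are the real constants.

For $2\le j\le N$ let $\omega_j=dw_j-dE_j/E_j\in\Omega_{K/k}$. Apply $d$ to the equations $P_i(w,E)=0$. Using $dw_1=dE_1=0$ and $dE_j=E_j(dw_j-\omega_j)$, we get
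$$\sum_{j=2}^N\Big(\frac{\partial P_i}{\partial w_j}+E_j\frac{\partial P_i}{\partial E_j}\Big)dw_j=\sum_{j=2}^NE_j\frac{\partial P_i}{\partial E_j}\,\omega_j,\qquad2\le i\le N.$$
The matrix on the left is the invertible Jacobian of Lemma \ref{lem:implicit}. So every $dw_j$, and hence every $dE_j$, lies in the span of the $\omega_j$. The $\omega_j$ therefore span $\Omega_{K/k}$. Choose a basis $(\omega_j)_{j\in S}$ among them and write
$$df=\sum_{j\in S}c_j\omega_j,\qquad c_j\in K.$$

We have $\mathcal L(df)=d\varphi=0$, because $\varphi\in k$. We also have $\mathcal L\omega_j=d(w_j'-E_j'/E_j)=0$. Applying $\mathcal L$ to the last display gives $\sum_jc_j'\omega_j=0$. Hence every $c_j$ is a real constant.

Let $\gamma_1,\dots,\gamma_L\in\RR$ be a basis of the additive group generated by the $c_j$, and write $c_j=\sum_l\gamma_ln_{lj}$ with integers $n_{lj}$. Put
$$v=f-\sum_{j\in S}c_jw_j,\qquad U_l=\prod_{j\in S}E_j^{\,n_{lj}}.$$
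Then $dv+\sum_l\gamma_l\,dU_l/U_l=0$. By (R2), $v$ and the $U_l$ are algebraic over $k$. (If all $c_j$ are zero, this is the standard fact that $dv=0$ only for algebraic $v$.) Differentiating the definition of $v$ with respect to $z$ gives
$$\varphi=v'+\sum_l\gamma_l\,\frac{U_l'}{U_l}.$$

Take a finite Galois extension of $k$, of degree $D$, that contains $v$ and the $U_l$. The derivation of $k$ extends uniquely to it, and so commutes with its automorphisms over $k$. Summing the last identity over these automorphisms gives
$$D\varphi=\bar v'+\sum_l\gamma_l\,\frac{\bar U_l'}{\bar U_l},$$
where $\bar v\in k$ is the trace of $v$ and $\bar U_l\in k\setminus\{0\}$ is the norm of $U_l$.

Elements of $k$ are meromorphic on $\CC$, so this identity holds on $\CC$. A derivative has zero residue at every point, and a logarithmic derivative has an integer residue. Every residue of $\varphi$ is thus a rational linear combination of the real numbers $\gamma_l$, and so it is real.

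\end{document}
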